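\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\p}{\partial}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\Sp}{Sp}

\title{When is a linearized 2D circular bubble approximately controllable? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two viscous incompressible fluids fill a bounded planar domain of class $C^2$ and are separated by a circle with surface tension. A vector force acts on the whole circle. Court stated that the corresponding linear system is approximately controllable if the radius avoids certain scaled zeros of the Bessel function $J_1$. As printed, this condition excludes every radius. We give a short proof under a weaker condition, with density understood among the states compatible with incompressibility and the no-slip conditions. More precisely, controllability fails if and only if the domain is a disk concentric with the interface and two explicit Bessel equations have a common solution. The proof prescribes the motion of the interface and computes the force afterwards. It needs no adjoint system, no well-posedness theory for the coupled problem, and no Carleman estimate.
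\end{abstract}

\section{Introduction}

A bubble immersed in a viscous fluid is held in shape by surface tension, and one can act on it through additional forces on its boundary. When inertia is taken into account, a single such force has to steer three things: the interface, the inner flow and the outer flow. We determine when this is approximately possible for the two-dimensional linear model of Court~\cite{Cou23}.

Let $\Omega\subset\R^2$ be a bounded connected open set of class $C^2$. Let $\Omega^-$ be the disk of center $0$ and radius $r_s$, with $\overline{\Omega^-}\subset\Omega$. Its boundary is $\Gamma$, with outward normal $n$, and $\Omega^+=\Omega\setminus\overline{\Omega^-}$ is connected. The density $\rho$ and the viscosity $\nu$ are positive constants $\rho^\pm$, $\nu^\pm$ in $\Omega^\pm$. We write $\sigma(u,p)=2\nu\varepsilon(u)-p\,\mathrm{I}$, where $\varepsilon(u)$ is the symmetric gradient, and $[\sigma]=\sigma^+-\sigma^-$. The velocity $u$, the pressure $p$ and the displacement $Z$ of the interface obey
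\begin{equation}\label{sys}
\begin{array}{rl}
\rho\,\p_t u-\divg\sigma(u,p)=0,\quad \divg u=0 & \text{in }\Omega^\pm\times(0,T),\\[2pt]
u^+=0 & \text{on }\p\Omega\times(0,T),\\[2pt]
u^+=u^-=\p_t Z,\quad -[\sigma(u,p)]n=\mu\Delta_\Gamma Z+g & \text{on }\Gamma\times(0,T),\\[2pt]
u(0)=0,\quad Z(0)=0. &
\end{array}
\end{equation}
Here $\mu>0$, and $g\in L^2(0,T;\HH^{1/2}(\Gamma))$ is the control. Solutions are strong solutions:
\[
u^\pm\in L^2(0,T;\HH^2(\Omega^\pm))\cap H^1(0,T;\LL^2(\Omega^\pm)),\qquad p^\pm\in L^2(0,T;H^1(\Omega^\pm)).
\]
Their final states $(u(T),Z(T))$ form a vector space $\mathcal R(T)$.

For the solvability of two-phase flows with surface tension we refer to Denisova and Solonnikov~\cite{DS21} and to Pr\"uss and Simonett~\cite{PS11}. Lions and Zuazua~\cite{LZ96} and Osses and Puel~\cite{OP99} studied the approximate controllability of one fluid driven by an elastic wall, a problem for which the ball is an exceptional domain. The bubble without inertia is treated in~\cite{Cou22}. For system~\eqref{sys}, Theorem~4.2 of~\cite{Cou23} states that $\mathcal R(T)$ is dense in $\HH^1(\Omega^+)\times\HH^1(\Omega^-)\times\HH^{1/2}(\Gamma)/\R^2$ for all $T>0$, provided that
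\begin{equation}\label{old}
r_s\notin\Big\{\sqrt{\nu^-/\lambda}\;r_0\ ;\ \lambda\in\Sp(A^-),\ J_1(r_0)=0\Big\}.
\end{equation}
Here $A^\pm$ is the Dirichlet Stokes operator of $\Omega^\pm$, with eigenvalue equation $-\divg\sigma^\pm(v,q)=\lambda v$ as in \cite[(7)]{Cou23}. The proof given there is the only one we know. It relies on the regularity theory of the coupled problem, an adjoint system and its time derivative, the unique continuation theorem of Fabre and Lebeau~\cite{FL96}, and a final energy argument. It also takes the relevant eigenfunctions to be radial by symmetry. This step needs a justification, because $A^-$ has non-radial eigenfunctions and $\Omega$ is arbitrary.

The statement itself needs two corrections. First, no radius satisfies~\eqref{old}, so the printed theorem holds vacuously (Proposition~\ref{prop-empty}). Second, reachable states satisfy closed linear constraints such as $\divg u=0$, so density can only hold among the states that satisfy them. We prove density among all these states, in the same norms and without the quotient by translations, under the weaker condition
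\begin{equation}\label{new}
r_s\notin\Big\{\sqrt{\nu^-/\lambda}\;r_0\ ;\ \lambda\in\Sp(A^-)\cap\tfrac{\rho^-}{\rho^+}\Sp(A^+),\ J_1(r_0)=0\Big\}.
\end{equation}
The same proof gives a necessary and sufficient condition (Theorem~\ref{th-main}). In particular, no restriction on the radius is needed unless $\Omega$ is a disk concentric with $\Gamma$.

Two observations keep the proof short. Since $g$ is free, we may choose $Z$ and use the jump condition as the definition of $g$. This removes surface tension and leaves two ordinary Stokes problems. Next, for an eigenfunction vanishing on $\Gamma$, both Stokes systems and the jump condition reduce to one scalar equation $\Delta\Psi+k^2\Psi=h$, with $h$ harmonic across $\Gamma$. Unique continuation then follows from ordinary differential equations and analyticity.

Several ingredients are borrowed. Computing a control from a prescribed output is a standard device, familiar from flatness~\cite{FLMR95}, and part of the surface tension term is already modified by feedback in~\cite{Cou22}. The reduction to eigenfunctions is the argument of Fattorini~\cite{Fat66}. For one fluid, the stream function and the harmonic function $\Delta\Psi+k^2\Psi$ are classical tools, see~\cite{Kel10,Fra24}. The monotone quantity in section~\ref{sec-uc} is that of Sonine \cite[\S7.31]{Sze75}. The role of $J_1$ in this problem was pointed out in~\cite{Cou23}.

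Section~\ref{sec-set} fixes the state space and discusses conditions~\eqref{old} and~\eqref{new}. Section~\ref{sec-uc} treats unique continuation, and section~\ref{sec-cont} contains the theorem.

\section{On the state space and the radius}\label{sec-set}

\subsection{The state space}

Let $\mathcal V$ be the space of divergence-free fields in $C_c^\infty(\Omega)^2$, and set
\begin{gather*}
V=\{v\in\HH^1_0(\Omega)\mid\divg v=0\},\qquad V_0=\{v\in V\mid v_{|\Gamma}=0\},\\
W=\Big\{Z\in\HH^{1/2}(\Gamma)\ \Big|\ \int_\Gamma Z\cdot n=0\Big\}.
\end{gather*}
A solution of~\eqref{sys} satisfies $u\in C([0,T];V)$ and $\int_\Gamma\p_tZ\cdot n=\int_{\Omega^-}\divg u=0$. Hence $\mathcal R(T)\subset V\times W$, which is a proper closed subspace of $\HH^1(\Omega^+)\times\HH^1(\Omega^-)\times\HH^{1/2}(\Gamma)$. Density in $V\times W$ is therefore the most one can ask for in these norms. We write
\[
\langle v,w\rangle=\int_\Omega\rho\,v\cdot w,\qquad a(v,w)=\int_\Omega2\nu\,\varepsilon(v):\varepsilon(w).
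\]
For $v,w\in V$ we have $\int_\Omega2\varepsilon(v):\varepsilon(w)=\int_\Omega\nabla v:\nabla w$. So $a$ is an inner product on $V$ whose norm is equivalent to the $\HH^1$ norm. If $v\in V_0$, then $\nu v\in V_0$ too, and
\begin{equation}\label{a}
a(v,w)=\int_\Omega\nabla(\nu v):\nabla w\qquad(v\in V_0,\ w\in V).
\end{equation}

We use two textbook facts on a single fluid \cite[Ch.~I, \S\S1--2, and Ch.~III, \S1]{Tem77}.
\begin{itemize}
\item[(S1)] $\mathcal V$ is dense in $V$. The trace on $\Gamma$ maps $V$ onto $W$ (lift the boundary value in $\Omega^+$ and $\Omega^-$ separately).
\item[(S2)] Let $D=\Omega^+$ or $\Omega^-$, and $F\in L^2(0,T;\LL^2(D))$. The problem
\[
\rho\,\p_ty-\divg\sigma(y,p)=F,\quad\divg y=0\ \text{ in }D,\qquad y_{|\p D}=0,\qquad y(0)=0
\]
has a unique strong solution with pressure of mean zero.
\end{itemize}
The $C^2$ assumption serves only for (S2). Everywhere else a Lipschitz boundary is enough.

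\subsection{The conditions on the radius}

We use polar coordinates $(r,\theta)$, the angular unit vector $e_\theta$, and $\nabla^\perp=(-\p_2,\p_1)$. For a constant $k>0$, the divergence-free field $U=f(r)e_\theta$ satisfies $\Delta U+k^2U=0$ if and only if
\begin{equation}\label{bessel}
f''+\frac1rf'+\Big(k^2-\frac1{r^2}\Big)f=0.
\end{equation}
The solutions are the combinations of $J_1(kr)$ and $Y_1(kr)$, and $J_1(kr)e_\theta$ is smooth at the origin.

\begin{proposition}\label{prop-empty}
No radius $r_s>0$ satisfies~\eqref{old}.
\end{proposition}

\begin{proof}
Let $r_0$ be a positive zero of $J_1$. Then $J_1(r_0r/r_s)e_\theta$ is an eigenfunction of $A^-$, with zero pressure and eigenvalue $\lambda=\nu^-r_0^2/r_s^2$. Thus $r_s=\sqrt{\nu^-/\lambda}\;r_0$.
\end{proof}

So the inner disk always has rotating modes. What matters is whether the outer fluid has a matching one. Given $\lambda>0$, we denote by $k$ the function equal to $k^-$ for $r<r_s$ and to $k^+$ for $r>r_s$, where
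\[
k^\pm=\sqrt{\lambda\rho^\pm/\nu^\pm}.
\]

\begin{definition}
The configuration is \emph{resonant} if $\Omega$ is a disk $\{r<R\}$ concentric with $\Gamma$ and if, for some $\lambda>0$,
\begin{equation}\label{res}
J_1(k^-r_s)=0\qquad\text{and}\qquad J_1(k^+r_s)\,Y_1(k^+R)=Y_1(k^+r_s)\,J_1(k^+R).
\end{equation}
\end{definition}

The second equation says that~\eqref{bessel}, with $k=k^+$, has a nonzero solution vanishing at $r_s$ and $R$. Resonance occurs, for example, when the two fluids are identical and $R/r_s$ is a ratio of two positive zeros of $J_1$.

\begin{proposition}\label{prop-res}
In a resonant configuration, condition~\eqref{new} fails, and $\mathcal R(T)$ is not dense in $V\times W$ for any $T>0$.
\end{proposition}

\begin{proof}
Let $f(r)=J_1(k^-r)$ for $r\le r_s$, and continue $f$ to $r\ge r_s$ as a $C^1$ solution of~\eqref{bessel}. By~\eqref{res} we have $f(r_s)=f(R)=0$, while $f'(r_s)\ne0$. Hence $U=f(r)e_\theta$ belongs to $V_0\cap\HH^2(\Omega)$ and solves $\Delta U+k^2U=0$. Its restrictions to $\Omega^\pm$ are eigenfunctions of $A^\pm$ with eigenvalues $\rho^\pm\lambda$. So~\eqref{new} fails, with the eigenvalue $\rho^-\lambda$ and $r_0=k^-r_s$.

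By~\eqref{a}, $v=U/\nu$ satisfies $a(v,w)=\lambda\langle v,w\rangle$ for all $w\in V$. As $v$ vanishes on $\Gamma$, testing~\eqref{sys} with $v$ gives $\frac{\mathrm d}{\mathrm dt}\langle u,v\rangle=-\lambda\langle u,v\rangle$. Thus $\langle u(T),v\rangle=0$ for every control.
\end{proof}

\section{On unique continuation}\label{sec-uc}

\begin{proposition}\label{prop-uc}
Suppose that $\lambda>0$ and $v\in V_0\setminus\{0\}$ satisfy
\begin{equation}\label{eig}
a(v,w)=\lambda\langle v,w\rangle\qquad\text{for all }w\in\mathcal V.
\end{equation}
Then the configuration is resonant.
\end{proposition}

\begin{proof}
\emph{Step 1: a scalar equation.} Extended by zero, $\nu v$ is divergence-free in $\R^2$. So $\nu v=\nabla^\perp\Psi$ with $\Psi\in H^2(\Omega)$ and $\nabla\Psi=0$ on $\Gamma\cup\p\Omega$. We choose the additive constant so that $\Psi=0$ on $\Gamma$. Then $k^2\Psi\in H^1(\Omega)$ and $\lambda\rho v=\nabla^\perp(k^2\Psi)$. Take $w=\nabla^\perp\chi$ in~\eqref{eig}, with $\chi\in C_c^\infty(\Omega)$. By~\eqref{a} this gives $\int_\Omega\Delta\Psi\,\Delta\chi=-\int_\Omega k^2\Psi\,\Delta\chi$, so that
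\begin{equation}\label{scalar}
h:=\Delta\Psi+k^2\Psi\quad\text{is harmonic in all of }\Omega.
\end{equation}

\emph{Step 2: its solution.} Let $R>r_s$ be the distance from $0$ to $\p\Omega$. For $r<R$ write $h=\sum_{m\in\mathbb Z}c_mr^{|m|}e^{im\theta}$, with $c_{-m}=\overline{c_m}$. Since $\Psi$ and $\nabla\Psi$ vanish on $\Gamma$, Green's formula shows that $h$ is orthogonal in $\Omega^-$ to the smooth solutions of $\Delta\chi+(k^-)^2\chi=0$. For $m\ge0$, using $(x^{m+1}J_{m+1})'=x^{m+1}J_m$, we get
\begin{equation}\label{green}
0=\int_{\Omega^-}h\,J_m(k^-r)e^{-im\theta}=\frac{2\pi r_s^{m+1}}{k^-}\,c_m\,J_{m+1}(k^-r_s).
\end{equation}
For fixed $x>0$, the power series of $J_m$ gives $m!\,(2/x)^mJ_m(x)\to1$ as $m\to\infty$. Hence only finitely many $c_m$ are nonzero. Let $M\ge0$ be the least integer such that $c_m=0$ for $|m|>M$.

For $m\ge0$, let $G_m\in C^1(0,\infty)$ be the solution of
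\begin{equation}\label{ode}
G_m''+\frac{2m+1}{r}\,G_m'+k^2G_m=1,\qquad G_m(r_s)=G_m'(r_s)=0.
\end{equation}
It is analytic for $r>r_s$, and not constant there. By~\eqref{scalar}, the $m$-th Fourier coefficient of $\Psi$ solves $f''+f'/r+(k^2-m^2/r^2)f=c_mr^{|m|}$ on $(0,R)$, with $f(r_s)=f'(r_s)=0$. So does $c_mr^{|m|}G_{|m|}$, and therefore
\begin{equation}\label{psi}
\Psi=\sum_{|m|\le M}c_m\,r^{|m|}\,G_{|m|}(r)\,e^{im\theta}
\end{equation}
for $0<r<R$. In the connected set $\Omega^+$ the function $\Psi$ is analytic, because $\Psi-h/k^2$ solves the Helmholtz equation. Thus~\eqref{psi} holds in all of $\Omega^+$, and we use it to define $\Psi$ for all $r>r_s$. Since $v\ne0$, we have $c_M\ne0$.

Let $\Sigma$ be a component of $\p\Omega$ that meets the circle $\{r=R\}$. It is a closed curve on which $\nabla\Psi=0$, so $\Psi$ equals a constant $\gamma$ on $\Sigma$.

\emph{Step 3: $\Psi$ is radial.} For $r\ge r_s$, the function $E_m=(1-k^2G_m)^2+k^2(G_m')^2$ satisfies
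\[
E_m(r_s)=1,\qquad E_m'=-\frac{2(2m+1)k^2}{r}\,(G_m')^2,
\]
so it is strictly decreasing. As $|1-k^2G_m|\le\sqrt{E_m}$, the function $G_m$ is positive and bounded on $(r_s,\infty)$, and stays away from $0$ as $r\to\infty$.

Suppose that $M\ge1$. For $r>r_s$, formula~\eqref{psi} defines a monic polynomial $P_r$ of degree $2M$ by
\[
P_r(e^{i\theta})=\frac{e^{iM\theta}\,\big(\Psi(r,\theta)-\gamma\big)}{c_M\,r^M\,G_M(r)}.
\]
Its coefficients are analytic in $r$. By the bounds on the $G_m$, it tends as $r\to\infty$ to $z^{2M}+\overline{c_M}/c_M$, whose roots are simple. So the discriminant of $P_r$ is a nonzero analytic function of $r$. Consequently there are at most countably many pairs $(r,z)$ such that $z$ is a multiple root of $P_r$. But each point of $\Sigma$ gives such a pair $(r,e^{i\theta})$, because $\Psi-\gamma=\p_\theta\Psi=0$ there. Since $\Sigma$ is uncountable, we conclude that $M=0$.

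Now $\Psi=c_0G_0(r)$ with $c_0\ne0$, and~\eqref{green} gives $J_1(k^-r_s)=0$. Differentiating~\eqref{ode} shows that $G_0'$ is a nonzero solution of~\eqref{bessel} for $r>r_s$. Its zeros are isolated and it vanishes on $\Sigma$. Hence $\Sigma$ is the circle $\{r=R\}$, and $\Omega=\{r<R\}$ by connectedness. Finally, $G_0'(r_s)=G_0'(R)=0$ gives the second equation of~\eqref{res}.
\end{proof}

\section{Approximate controllability}\label{sec-cont}

\begin{definition}
System~\eqref{sys} is \emph{approximately controllable} at time $T$ when the closure of $\mathcal R(T)$ in $\HH^1(\Omega^+)\times\HH^1(\Omega^-)\times\HH^{1/2}(\Gamma)$ is $V\times W$.
\end{definition}

This property implies density in $V\times W/\R^2$, where displacements are taken modulo translations as in~\cite{Cou23}.

\begin{theorem}\label{th-main}
Let $\Omega$ be a bounded connected open set of class $C^2$ containing the closed disk $\overline{\Omega^-}$, and let $T>0$. System~\eqref{sys} is approximately controllable at time $T$ if and only if the configuration is not resonant. In particular, it is approximately controllable if~\eqref{new} holds, or if $\Omega$ is not a disk concentric with $\Gamma$.
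\end{theorem}

\begin{proof}
By Proposition~\ref{prop-res}, it is enough to prove density when the configuration is not resonant.

\emph{Step 1: prescribing the interface.} Let $w\in\mathcal V$, and let $\eta\in C^\infty([0,T])$ vanish near $0$. In each of $\Omega^\pm$, let $(y,p)$ be given by (S2) with $F=\eta'\nu\Delta w-\eta''\rho w$. Then $y\in C([0,T];V_0)$, and
\begin{equation}\label{traj}
u=\eta'w+y,\qquad Z=\eta\,w_{|\Gamma},\qquad g:=-[\sigma(u,p)]n-\mu\Delta_\Gamma Z
\end{equation}
solve~\eqref{sys}, with $g\in L^2(0,T;\HH^{1/2}(\Gamma))$. Up to an element of $V_0\times\{0\}$, the final state is $(\eta'(T)w,\ \eta(T)w_{|\Gamma})$. The numbers $\eta(T)$ and $\eta'(T)$ are arbitrary, so by (S1) these pairs span a dense subspace of $V\times W$. It remains to show that $V_0\times\{0\}\subset\overline{\mathcal R(T)}$.

\emph{Step 2: reaching $V_0\times\{0\}$.} Take now $\eta\in C_c^\infty(0,T)$, so that $Z(T)=0$ and $u(T)\in V_0$. Let $\phi\in V_0$ satisfy $a(u(T),\phi)=0$ for all such $\eta$ and all $w\in\mathcal V$. We must show that $\phi=0$.

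Since $V_0$ embeds compactly in $\LL^2(\Omega)$, it has an $a$-orthonormal basis $(v_j)$ of eigenfunctions, with eigenvalues $0<\lambda_j\to\infty$. This means that the linear forms
\[
b_j=a(\cdot,v_j)-\lambda_j\langle\cdot,v_j\rangle
\]
vanish on $V_0$. Testing~\eqref{sys} with $v_j$ gives
\[
\frac{\mathrm d}{\mathrm dt}\langle u,v_j\rangle+\lambda_j\langle u,v_j\rangle=-b_j(u)=-\eta'\,b_j(w).
\]
We solve this equation and integrate by parts in time:
\[
a(u(T),v_j)=\lambda_j\langle u(T),v_j\rangle=\lambda_j^2\,b_j(w)\int_0^Te^{-\lambda_j(T-t)}\eta(t)\dd t.
\]
Writing $\phi=\sum_j\phi_jv_j$, we obtain
\[
\int_0^T\eta(t)\,S(T-t)\dd t=0,\qquad\text{where}\quad S(s)=\sum_j\lambda_j^2\,\phi_j\,b_j(w)\,e^{-\lambda_js}.
\]
The sequences $\phi_j$, $a(w,v_j)$ and $\langle w,v_j\rangle$ are square summable, so the series converges absolutely and locally uniformly for $\operatorname{Re}s>0$. As $\eta$ is arbitrary, $S$ vanishes on $(0,T)$, and by analyticity on $(0,\infty)$. The total coefficient of each exponential $e^{-\lambda s}$ is then zero: otherwise take the least $\lambda$ for which it is not, multiply by $e^{\lambda s}$ and let $s\to\infty$.

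Thus $\sum_{\lambda_j=\lambda}\phi_jb_j(w)=0$ for every eigenvalue $\lambda$ and every $w\in\mathcal V$. This says that $v=\sum_{\lambda_j=\lambda}\phi_jv_j$ satisfies~\eqref{eig}. By Proposition~\ref{prop-uc} we have $v=0$ for every $\lambda$, and so $\phi=0$.
\end{proof}

We close with two consequences of formula~\eqref{traj}. The trajectory built from $\eta$ is the time primitive of the one built from $\eta'$. Our controls are therefore smooth in time with values in $\HH^{1/2}(\Gamma)$, and they belong to the class for which well-posedness is assumed in \cite[\S3.2]{Cou23}. Moreover, surface tension enters only through the definition of $g$, where it acts on a smooth $Z$. Theorem~\ref{th-main} thus remains true when $\Delta_\Gamma Z$ is replaced by the degenerate term $\divg_\Gamma((n\otimes n)\nabla_\Gamma Z)$ of \cite[\S3]{Cou23}, whose kernel is no obstruction to approximate controllability.

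\end{document}
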